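# Self-Calibration in the Two-Way Semilinear Model When Intensities Are Reproducible and Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-way semilinear model is meant to normalize microarrays without invariant genes and without sparse or symmetric gene effects. We determine when this is possible if each gene has nearly the same intensity on all arrays and that intensity is read with error. We consider a fixed number $n$ of replicate direct comparisons of $J$ genes with evenly spread mean intensities. Spots are independent, and spot variation and conditionally centered errors have scale $\tau$ and exponential tails. Their joint law may depend on the gene, but not on the array. The curves have Hölder smoothness $\alpha>1$ and take at least $k$ separated slopes at every intensity. Least squares can then have a bias that does not shrink with $\tau$. As $\tau\to0$ and $J\tau\to\infty$, we prove that the gene effects can be estimated uniformly consistently if and only if $n\ge3$ and $k\ge2$. The normalization error can be made uniformly negligible relative to the noise if and only if $k\ge3$, $\alpha>2$ and $J\tau^2\to\infty$. For $n>k\ge\alpha$ and $J\tau^2\ge1$, the minimax squared error for the curves, up to additive constants, has order $J^{-1}+\tau^{2(\alpha-1)}$, as it does for exactly observed intensities.

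*Key words and phrases:* Errors in variables, fixed effects, microarray, minimax rate, normalization, semiparametric statistics, tomography.

## 1. Introduction

A two-color microarray reports a log-ratio and an average log-intensity for each of thousands of genes. The log-ratio carries a bias that depends on the intensity and changes from array to array. Normalization must separate this bias from real differences in expression.

Local regression of the log-ratio on the intensity (Yang, Dudoit, Luu and Speed (2001)) does so when the gene effects average out at every intensity. Tseng, Oh, Rohlin, Liao and Wong (2001) fit the curve to genes believed to be invariant. Huang and Zhang (2005) studied the two-way semilinear model (TW-SLM), which has a free curve for each array and a free effect for each gene. Its purpose is to let the data calibrate themselves without either assumption, and they justified inference by least squares as $n$ and $J$ grow. Further theory is in Huang, Wang and Zhang (2005) and Fan, Peng and Huang (2005), and a robust version is in Ma et al. (2006).

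Two features of microarray data bear directly on self-calibration. The first is that a gene which is bright on one array is bright on the others. Condition A of Huang and Zhang (2005) excludes this, since it makes intensities exchangeable across genes and independent between arrays. Under that condition, the regression of log-ratio on intensity for a randomly chosen gene already equals the normalization curve. Self-calibration is needed when gene effects are related to intensity, and it must then rely on the small variation of intensity within genes.

The second feature is that the intensity and the log-ratio are computed from the same two noisy readings. The TW-SLM treats the observed intensity as the exact argument of the curve. Reading error is small relative to the dynamic range, but it need not be small relative to the variation within genes. It can therefore produce a bias of order one, however precise the arrays are.

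We study a model with both features, in which every gene has its own unknown law of spot variation and errors, shared by the arrays. Under the conditions of Section 2, the answer depends on the number $k$ of distinct slopes among the curves at each intensity. If the curves may be parallel, or there are only two arrays, no method is uniformly consistent. With two slopes and at least three arrays, uniform consistency is possible as the noise scale $\tau\to0$ with $J\tau\to\infty$, but the worst-case normalization error is at least of the order of the noise. With three slopes it can be made negligible, exactly when the smoothness exceeds two and $J\tau^2\to\infty$. Thus differences among the curves, usually regarded as a nuisance, are what makes self-calibration possible. Arrays with different slopes show different projections of one latent distribution, and these projections determine the moments that an error-free analysis would use.

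Several ingredients have precedents. Griliches and Hausman (1986) showed that removing fixed effects magnifies measurement error. Their remedies, and the nonparametric ones of Wilhelm (2015), use other periods as instruments. Such instruments do not predict differences within a gene when the arrays are independent replicates. Schennach and Hu (2013) obtain identification from nonlinearity, assuming mutually independent errors. Expansions such as that of Chesher (1991) require the error to be small relative to the identifying variation, whereas here the two are comparable. Our use of three arrays recalls Grubbs (1948). Rigobon (2003) identifies constant slopes from changing variances, and we reverse these roles. Recovering moments from projections is classical; see Beran and Hall (1992). For parametric rates obtained by integrating derivative information, see Hall and Yatchew (2007). Two of our lower bounds build on the normal example of Reiersøl (1950) and on the functions invisible to finitely many X-rays in Smith, Solmon and Wagner (1977).

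## 2. The Two-Way Model with Errors in Both Channels

We consider the direct comparison design, equation (2.2) of Huang and Zhang (2005). Let $y_{ij}$ be the log-ratio and $x_{ij}$ the average log-intensity of gene $j\le J$ on array $i\le n$. The model is

$$x_{ij}=s_{ij}+\eta_{ij},\qquad y_{ij}=f_i(s_{ij})+\beta_j+\varepsilon_{ij},\qquad \sum_{j=1}^J\beta_j=0. \tag{2.1}$$

Here $s_{ij}$ is the unobserved true intensity of the spot, and the $\beta_j$ are otherwise unrestricted. The errors $\varepsilon_{ij}$ and $\eta_{ij}$ are the difference and the average of the two channel errors, so they are correlated whenever the channels have unequal variances. Setting $\eta_{ij}=0$ gives the TW-SLM.

We scale the dynamic range to $[0,1]$. Let $\tau>0$, $M\ge1$ and $\alpha>1$.

**Condition I.** *The triples $(s_{ij},\eta_{ij},\varepsilon_{ij})$ are independent, and their law depends on $j$ only. With $\mu_j=Es_{ij}$,*

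$$E[\eta_{ij}\mid s_{ij}]=E[\varepsilon_{ij}\mid s_{ij}]=0,\qquad \mathrm{Var}(s_{ij})\ge\tau^2/M,$$

$$E\exp\{(|s_{ij}-\mu_j|+|\eta_{ij}|+|\varepsilon_{ij}|)/\tau\}\le M.$$

**Condition II.** *The $\mu_j$ lie in $[0,1]$, and every closed subinterval of length $\tau$ contains between $J\tau/M$ and $MJ\tau$ of them.*

**Condition III.** *With $r=\lceil\alpha\rceil-1$, the derivatives of each $f_i$ of orders $1,\ldots,r$ are bounded by $M$ on $\mathbb R$, and $|f_i^{(r)}(s)-f_i^{(r)}(t)|\le M|s-t|^{\alpha-r}$.*

**Condition IV.** *For every $t\in[0,1]$ there are $k$ arrays whose slopes $f_i'(t)$ differ pairwise by at least $1/M$.*

The arrays in Condition IV are unknown and may change with $t$. The condition is empty for $k=1$. Let $\mathcal M_k$ be the class of models satisfying Conditions I–IV. Let $\mathcal E$ be the class satisfying Conditions I–III with $\eta_{ij}=0$. The means $\mu_j$ and the $J$ laws in Condition I are unknown.

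As in Huang and Zhang (2005), we compare normalized data with ideally normalized data. Here the latter are $\widetilde y_{ij}=y_{ij}-f_i(x_{ij})$. Write $\|\cdot\|_r$ for the $L_r$ norm of a random variable. The mean value theorem gives

$$\big\|\widetilde y_{ij}-\beta_j-\varepsilon_{ij}+f_i'(\mu_j)\eta_{ij}\big\|_2\le C\tau^{\alpha\wedge2}. \tag{2.2}$$

Thus $\widetilde y_{ij}$ measures $\beta_j$ with noise $O(\tau)$ and bias $o(\tau)$. With $F_i(t)=f_i(t)-f_i(0)$, define the minimax risks

$$R(\mathcal M)=\inf_{\widehat F}\sup_{\mathcal M}\max_iE\int_0^1(\widehat F_i-F_i)^2dt,\qquad \widetilde R(\mathcal M)=\inf_{\widehat y}\sup_{\mathcal M}\max_i\frac1J\sum_{j=1}^JE(\widehat y_{ij}-\widetilde y_{ij})^2 .$$

**Example 1.** *Bias of least squares.* Let $f_i(s)=b_is$ and $\mu_j=j/J$, and let $(s_{ij}-\mu_j,\eta_{ij},\varepsilon_{ij})$ be identically distributed. Fit the TW-SLM using straight lines with slopes $c_i$. After the intercepts and gene effects are profiled out, the sum of squares divided by $J$ converges as $J\to\infty$ to

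$$\frac1{12}\sum_i(b_i-c_i-\bar b+\bar c)^2+\Big(1-\frac1n\Big)\sum_i\mathrm{Var}(y_{ij}-c_ix_{ij}).$$

Adding the $n$ first-order conditions shows that the minimizer satisfies

$$\bar c-\bar b=\frac{\mathrm{Cov}(\eta_{ij},\varepsilon_{ij})-\bar b\,\mathrm{Var}(\eta_{ij})}{\mathrm{Var}(s_{ij})+\mathrm{Var}(\eta_{ij})}.$$

This bias is unchanged when the spot variation and the errors shrink by a common factor.

## 3. Estimation and Computation

We estimate each derivative $f_i'(t)$ locally and then integrate. Fix an integer $D\ge2$, a bandwidth $h$ and a point $t\in[0,1]$. Put

$$X_{ij}=\frac{x_{ij}-t}h,\quad S_{ij}=\frac{s_{ij}-t}h,\quad Y_{ij}=\frac{y_{ij}}h,\quad g_i(S)=\frac{f_i(t+hS)-f_i(t)}h .$$

The Taylor coefficients of $g_i$ are $\gamma_{iq}=h^{q-1}f_i^{(q)}(t)/q!$, $1\le q<D$. Let $\theta_{iq}=\gamma_{iq}-\gamma_{1q}$ and $\theta_{i0}=\{f_i(t)-f_1(t)\}/h$.

For distinct arrays $i$ and $l$, suppress the index $j$ and define

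$$S=S_i,\qquad Z=S_l,\qquad X=X_i,\qquad U=g_1(S)-g_1(Z)+(\varepsilon_i-\varepsilon_l)/h .$$

For each gene, the law of $(U,S,Z,X)$ is the same for all pairs $(i,l)$, and

$$Y_i-Y_l-\theta_{i0}+\theta_{l0}=U+(g_i-g_1)(S)-(g_l-g_1)(Z). \tag{3.1}$$

To first order, the right side is the projection $U+\theta_{i1}S-\theta_{l1}Z$.

We localize with a third array $m=m(i,l)$, so that the weights are independent of the variables being averaged. Let $\kappa(z)=e^{-z^2}(1,z,\ldots,z^{D-1})^{\mathsf T}$. For a quantity $w_j$ determined by gene $j$ on arrays $i$ and $l$, put

$$\langle w\rangle_{il}=\frac1{Jh}\sum_{j=1}^J\kappa(X_{mj})\,w_j,\qquad L(\pi)=E\langle\pi(U,S,Z,X)\rangle_{il}.$$

The $\mathbb R^D$-valued linear functional $L$ does not depend on $(i,l)$. By Condition I,

$$L(XS^qZ^r)=L(S^{q+1}Z^r),\qquad L\{\pi(U,S,Z)\}=L\{\pi(-U,Z,S)\}, \tag{3.2}$$

$$L\{U(S-Z)\}=L[\{g_1(S)-g_1(Z)\}(S-Z)]. \tag{3.3}$$

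Let $\mathcal P_p$ consist of the homogeneous polynomials of degree $p$ in $(U,S,Z,X)$ that have degree at most one in $X$. Let $\mathcal V_p$ be the space of real linear functionals on $\mathcal P_p$ obeying (3.2).

*Step 1: differences between curves.* Set $\widehat\theta_1=0$. For $i>1$, solve

$$\widehat\theta_{i0}\langle1\rangle_{i1}+\widehat\theta_{i1}\langle X_i\rangle_{i1}+\sum_{q=2}^{D-1}\widehat\theta_{iq}\widehat L(S^q)=\langle Y_i-Y_1\rangle_{i1}. \tag{3.4}$$

On the first pass, use $\langle X_i^q\rangle_{i1}$ in place of $\widehat L(S^q)$.

*Step 2: latent moments.* Take $p=D,D-1,\ldots,2$ in turn. For each $i\ne l$ and $e\in\{0,1\}$, expand

$$X^e\Big\{U+\sum_{q=1}^{D-1}(\widehat\theta_{iq}S^q-\widehat\theta_{lq}Z^q)\Big\}^{p-e}=\sum_{r\ge p}\pi_r,\qquad \pi_r\in\mathcal P_r .$$

The leading term is $\pi_p=X^e(U+\widehat\theta_{i1}S-\widehat\theta_{l1}Z)^{p-e}$. Define each coordinate of $\widehat L$ on $\mathcal P_p$ as the least squares solution in $\mathcal V_p$ of the following equations, indexed by $(i,l,e)$:

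$$\widehat L(\pi_p)=\big\langle X_i^e(Y_i-Y_l-\widehat\theta_{i0}+\widehat\theta_{l0})^{p-e}\big\rangle_{il}-\sum_{p<r\le D}\widehat L(\pi_r). \tag{3.5}$$

*Step 3: the common slope.* After $D-1$ passes through Steps 1 and 2, solve the first $D-1$ coordinates of

$$\sum_{q=1}^{D-1}\widehat\gamma_{1q}\widehat L\{(S^q-Z^q)(S-Z)\}=\widehat L\{U(S-Z)\}. \tag{3.6}$$

Estimate $f_i'(t)$ by $\widehat\varphi_i(t)=\widehat\gamma_{11}+\widehat\theta_{i1}$.

*Exactly observed intensities.* In $\mathcal E$ a simpler estimator works with two arrays. Choose $l\ne i$ and minimize

$$\sum_je^{-X_{lj}^2}\{Y_{ij}-Y_{lj}-\pi(X_{ij})+\pi_*(X_{lj})\}^2 \tag{3.7}$$

over polynomials $\pi,\pi_*$ of degree less than $D$ with $\pi(0)=0$. Then put $\widehat\varphi_i(t)=\pi'(0)$.

In both cases we truncate $\widehat\varphi_i(t)$ to $[-2M,2M]$, and set it to zero if one of the systems is singular. Outside $[0,1]$ we give it its value at the nearest endpoint. Finally,

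$$\widehat F_i(x)=\int_0^x\widehat\varphi_i(t)\,dt,\qquad \widehat y_{ij}=y_{ij}-\widehat F_i(x_{ij})-\widehat c_i,\qquad \widehat\beta_j=\frac1n\sum_i\widehat y_{ij}, \tag{3.8}$$

where $\widehat c_i$ makes $\sum_j\widehat y_{ij}=0$.

**Example 2.** *Three arrays and linear curves.* Let $d_i=\theta_{i1}$, and let $V_{il}$ denote the left side of (3.1). Then

$$E\langle X_iV_{il}\rangle_{il}=L(XU)+d_iL(S^2)-d_lL(SZ),$$

$$E\langle V_{il}^2\rangle_{il}=L(U^2)+2(d_i+d_l)L(US)+(d_i^2+d_l^2)L(S^2)-2d_id_lL(SZ).$$

Unless the three slopes are all equal, the first set of equations determines $L(S^2)$ and $L(SZ)$, and the second then determines $L(US)$. The slope of the first curve solves $L(US)=f_1'(t)\{L(S^2)-L(SZ)\}$.

## 4. Minimax Theory and Normalization Error Bounds

Throughout, $n\ge2$, $1\le k\le n$, $\alpha$ and $M$ are fixed, and $J\tau\ge1$. We take $h=B\tau$, where $B$ is any fixed number exceeding a threshold that depends on $(\alpha,M)$. Positive constants $c$, $C$ and $\tau_0$ depend only on $(n,\alpha,M,B)$, and we assume $\tau\le\tau_0$. For the lower bounds and their consequences, $M$ is at least a constant $M_0(n,\alpha)$. Proofs are in the Appendix.

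### 4.1. Upper and lower bounds

**Theorem 1.** *Consider either of the following cases.*

(i) *The class is $\mathcal E$, $\nu=\alpha$, and slopes are estimated by* (3.7).

(ii) *The class is $\mathcal M_k$ with $k\ge2$, and $n>k$ if $k$ is even; $\nu=\alpha\wedge k$, and slopes are estimated by Steps 1–3.*

*Let $D=\lceil\nu\rceil$ and $\rho^2=J^{-1}+\tau^{2(\nu-1)}+(J\tau)^{-2}$. Then, uniformly over the class,*

$$\max_i\sup_{0\le t\le1}E\{\widehat F_i(t)-F_i(t)\}^2\le C\rho^2, \tag{4.1}$$

$$\max_{i,j}E(\widehat y_{ij}-\widetilde y_{ij})^2\le C(\rho^2+\tau^4). \tag{4.2}$$

**Theorem 2.** *The following bounds hold for $R$, and also with $\widetilde R$ in place of $R$.*

(i) $R(\mathcal E\cap\mathcal M_n)\ge c\{J^{-1}+\tau^{2(\alpha-1)}\}$.

(ii) $R(\mathcal M_k)\ge c\,\tau^{2(2k-3)}$ *for $k\ge2$.*

(iii) $R(\mathcal M_k)\ge c$ *if $k=1$ or $n=2$.*

**Corollary 1.** *Suppose $J\tau^2\ge1$. Then $R(\mathcal E)\asymp J^{-1}+\tau^{2(\alpha-1)}$. If $k\le2$ or $k\ge\alpha$, and $n>k$ when $k$ is even, then*

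$$R(\mathcal M_k)\asymp J^{-1}+\tau^{2\{(\alpha\wedge k)-1\}}.$$

In this range, $k\ge\alpha$ slopes remove the whole effect of measurement error on the rate. By Theorem 2(ii) and (iii), at least $\alpha/2+1$ slopes are needed for that to hold throughout the range, whatever the number of arrays.

### 4.2. Conditions for self-calibration and confidence intervals

**Corollary 2.** *Let $\tau\to0$ and $J\tau\to\infty$.*

(i) *Some estimator satisfies $\sup_{\mathcal M_k}J^{-1}\sum_jE(\widehat\beta_j-\beta_j)^2\to0$ if and only if $n\ge3$ and $k\ge2$.*

(ii) *$\widetilde R(\mathcal M_k)=o(\tau^2)$ if and only if $k\ge3$, $\alpha>2$ and $J\tau^2\to\infty$.*

(iii) *$\widetilde R(\mathcal E)=o(\tau^2)$ if and only if $\alpha>2$ and $J\tau^2\to\infty$.*

Under the conditions in (ii), the normalized data can be analyzed gene by gene as if the curves were known. Three arrays suffice.

**Corollary 3.** *Let $k\ge3$, $\alpha>2$, $\tau\to0$ and $J\tau^2\to\infty$, and use Steps 1–3 with $D=3$. Consider the models in $\mathcal M_k$ in which each $(\eta_{ij},\varepsilon_{ij})$ is bivariate normal with covariance eigenvalues at least $\tau^2/M$. Let $\widehat\sigma_j^2$ be the sample variance of $\widehat y_{1j},\ldots,\widehat y_{nj}$. Then*

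$$\liminf\ \inf\ P\big\{\sqrt n\,|\widehat\beta_j-\beta_j|\le t_{n-1,0.975}\,\widehat\sigma_j\big\}\ge0.95,$$

*where the infimum is over these models and over $j$.*

### 4.3. The moment equations and the slope estimator

Theorem 1 rests on two results. The first says that the equations in Step 2 have full rank.

**Theorem 3.** *Let $2\le p\le D$. Suppose $d_1,\ldots,d_n$ take at least $D$ distinct values, and $n>D$ if $D$ is even. If $\ell\in\mathcal V_p$ satisfies*

$$\ell\{X^e(U+d_iS-d_lZ)^{p-e}\}=0\qquad\text{for all } i\ne l \text{ and } e\in\{0,1\},$$

*then $\ell=0$.*

The second shows that the leading random error in the slope averages out on integration.

**Theorem 4.** *In either case of Theorem 1, for each $i$ and $t\in[0,1]$,*

$$\widehat\varphi_i(t)-f_i'(t)=\sum_{j=1}^J\xi_j(t)+\Delta(t),$$

*where the $\xi_j(\cdot)$ are independent mean-zero processes, and*

$$\|\xi_j(t)\|_2\le\frac C{Jh}\Big(1+\frac{|\mu_j-t|}h\Big)^{-2},\qquad \|\Delta(t)\|_2\le C\{\tau^{\nu-1}+(J\tau)^{-1}\}. \tag{4.3}$$

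*Moreover,*

$$\|\widehat\varphi_i(t)-f_i'(t)\|_4\le C\{\tau^{\nu-1}+(J\tau)^{-1/2}\}. \tag{4.4}$$

## 5. Concluding Remarks

Under Conditions I–IV, three arrays with different curves can be normalized with no assumption on the gene effects, even though the intensities are endogenous and nearly constant within genes.

The requirement that the arrays share the law in Condition I cannot simply be dropped. Take linear curves with slopes $d_i$, and let $s_{ij}-\mu_j$, $\eta_{ij}$ and $\varepsilon_{ij}$ be independent $N(0,\tau^2)$. For a small fixed $\lambda$, add $\lambda s$ to each curve and subtract $\lambda\mu_j$ from $\beta_j$. Change $\mathrm{Cov}(\eta_{ij},\varepsilon_{ij})$ to $-\lambda\tau^2$ and $\mathrm{Var}(\varepsilon_{ij})$ to $(1-2\lambda d_i-\lambda^2)\tau^2$. The data have the same law as before.

Several questions remain. Our exponents do not match when $3\le k<\alpha$, and we do not know whether the term $(J\tau)^{-2}$ is needed when $J\tau^2<1$. Neither gap affects Corollary 2. The lower bound $\tau^{2(\alpha-1)}$ uses the freedom to choose a different law for each gene, so more regular designs may allow faster rates. We have not treated general covariates $z_i$, dependence between genes or a data-driven bandwidth, and we have not studied finite-sample performance.

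## Appendix. Proofs

**Proof of Theorem 3.** Label the arrays so that $d_1,\ldots,d_D$ are distinct. Put

$$\omega(a)=\prod_{i\le D}(a-d_i),\qquad \Omega(a,b)=\frac{\omega(a)-\omega(b)}{a-b}.$$

The polynomial $\Omega$ is symmetric, its part of top degree is $\sum_{q=0}^{D-1}a^qb^{D-1-q}$, and it vanishes at $(d_i,d_l)$ for distinct $i,l\le D$.

Suppose $P(a,b)$ has total degree at most $D-1$ and vanishes at all $(d_i,d_l)$ with $i\ne l$. Let $c_P$ be its coefficient of $b^{D-1}$. Then $P-c_P\Omega$ has degree at most $D-2$ in $b$, and has $D-1$ zeros on each line $a=d_i$, $i\le D$. It therefore vanishes on these $D$ lines, and so

$$P=c_P\Omega. \tag{A.1}$$

If $n>D$, then $P(d_n,\cdot)$ has $D$ zeros and $c_P=0$. Also $c_P=0$ if $P$ has degree less than $D-1$. Hence such a polynomial of degree at most $p-1$ is zero, except possibly when $p=n=D$. In that case $D$ is odd.

Apply this to $P_1(a,b)=\ell\{X(U+aS-bZ)^{p-1}\}$. In the exceptional case, (3.2) shows that the coefficients of $a^{D-2}b$ and $b^{D-1}$ are

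$$-(D-1)\ell(S^{D-1}Z)\qquad\text{and}\qquad \ell(SZ^{D-1})=\ell(S^{D-1}Z).$$

By (A.1) both equal $c_{P_1}$, which must then be zero. Thus $P_1=0$ in every case, and $\ell$ annihilates all monomials containing $X$. By (3.2), it also annihilates all monomials in $S$ and $Z$ alone.

Consequently $P_0(a,b)=\ell\{(U+aS-bZ)^p\}$ has degree at most $p-1$, and (A.1) applies to it. By (3.2), $P_0(a,b)=(-1)^pP_0(b,a)$. In the exceptional case $P_0$ is thus both symmetric and antisymmetric. Hence $P_0=0$ in every case, and $\ell=0$. ∎

The proof of Theorem 4 uses some moment bounds and a proposition. Let $\zeta_j=(\mu_j-t)/h$. By Condition I, the variables $B(S_{ij}-\zeta_j)$, $B(X_{ij}-\zeta_j)$ and $B\varepsilon_{ij}/h$ have bounded moments of every order. Both $\kappa$ and its derivative decrease rapidly, and $1+|\zeta|\le(1+|z|)(1+|z-\zeta|)$. Hence, for any fixed $r$ and $N$,

$$\|\kappa(X_{ij})\|_r+B\|\kappa(X_{ij})-\kappa(\zeta_j)\|_r\le C_{r,N}(1+|\zeta_j|)^{-N}. \tag{A.2}$$

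Condition II gives

$$\sum_j(1+|\zeta_j|)^{-2}\le CJh. \tag{A.3}$$

The constants in (A.2) and (A.3) do not depend on $B\ge1$. We write $|\pi|$ for the Euclidean norm of the coefficients of a polynomial.

**Proposition 1.** *For fixed sufficiently large $B$ and $h\le1/2$, the following hold uniformly in $t\in[0,1]$.*

(i) *If $n\ge3$, the matrix with columns $L(S^q)$, $0\le q<D$, has a bounded inverse. So does the matrix with columns $E\langle X_i^q\rangle_{i1}$, $0\le q<D$, and so does the matrix formed by the first $D-1$ coordinates of $L\{(S^q-Z^q)(S-Z)\}$, $1\le q<D$.*

(ii) *For polynomials $\pi,\pi_*$ of degree less than $D$ with $\pi(0)=0$,*

$$\frac1{Jh}\sum_jE[e^{-X_{lj}^2}]\,\mathrm{Var}\,\pi(S_{ij})\ge c|\pi|^2,\qquad \frac1{Jh}\sum_jE[e^{-X_{lj}^2}\pi_*(X_{lj})^2]\ge c|\pi_*|^2 .$$

**Proof.** In this proof constants do not depend on $B$. For weights $w_j\in[1/M,2M]$, let

$$H_w=\Big(\frac1{Jh}\sum_jw_je^{-\zeta_j^2}\zeta_j^{q+r}\Big)_{0\le q,r<D}.$$

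One of $[t,t+h]$ and $[t-h,t]$ lies in $[0,1]$. A polynomial of degree less than $D$ with $|\pi|=1$ exceeds $c$ in absolute value on a subinterval of $[0,1]$ of length $c$, and likewise in $[-1,0]$. For large $B$, Condition II places at least $c'Jh$ of the $\zeta_j$ in the relevant subinterval. Thus the eigenvalues of $H_w$ are bounded below.

By (A.2) and (A.3), the first two matrices in (i), and the matrix of the second form in (ii), equal $H_1+O(1/B)$. Now take $w_j=\mathrm{Var}(s_{ij})/\tau^2$. Expansion about $\zeta_j$ gives, for $q,r\ge1$,

$$B^2\,\mathrm{Cov}(S_{ij}^q,S_{ij}^r)=qr\,w_j\zeta_j^{q+r-2}+O\{B^{-1}(1+|\zeta_j|)^{q+r}\}.$$

Also, $E\{(S^q-Z^q)(S-Z)\}=2\,\mathrm{Cov}(S^q,S)$ for each gene. After multiplication by $B^2$ and fixed diagonal scalings, the two remaining matrices therefore equal the leading $(D-1)\times(D-1)$ block of $H_w$, plus $O(1/B)$. Taking $B$ large proves both parts. ∎

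**Proof of Theorem 4.** Condition III holds with $\nu$ in place of $\alpha$, so

$$|g_i(S)|\le M|S|,\qquad \Big|g_i(S)-\sum_{q=1}^{D-1}\gamma_{iq}S^q\Big|\le Ch^{\nu-1}|S|^\nu,\qquad |\gamma_{iq}|\le Mh^{q-1}. \tag{A.4}$$

Adding a constant to all log-ratios of an array changes only the fitted intercepts. We may therefore replace $y_{ij}$ by $y_{ij}-f_i(t)$ and assume $\theta_{i0}=0$.

Before truncation, $\widehat\varphi_i(t)=\Psi(T)$ for a fixed rational function $\Psi$ of a vector $T$ of local averages. In case (ii), $T$ consists of the $\langle X_i^q(Y_i-Y_l)^r\rangle_{il}$ with $i\ne l$ and $q+r\le D$. In case (i), it consists of the entries of the normal equations of (3.7), divided by $Jh$. The gene effects cancel from $T$. In both cases $T=(Jh)^{-1}\sum_jT_j$, where $T_j$ depends only on gene $j$. By (A.2) and (A.4), $\|T_j\|_4\le C(1+|\zeta_j|)^{-2}$. Independence, (A.3) and $Jh\ge1$ yield

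$$|ET|\le C,\qquad E|T-ET|^4\le C(Jh)^{-2}. \tag{A.5}$$

The same bounds show that $L$ is bounded on functions of any fixed polynomial growth.

We claim that, when the algorithm is run with $ET$ in place of $T$, every matrix it inverts has a bounded inverse and

$$\Psi(ET)=f_i'(t)+O(h^{\nu-1}). \tag{A.6}$$

Hats refer to this deterministic run until the claim is proved.

Consider case (ii). We have $L(U)=0$ and $E\langle X_i\rangle_{i1}=L(S)$. By (3.1) and (A.4),

$$E\langle Y_i-Y_1\rangle_{i1}=\sum_{q=0}^{D-1}\theta_{iq}L(S^q)+O(h^{\nu-1}).$$

The first two columns of the matrix in (3.4) are exactly $L(1)$ and $L(S)$. Whenever this matrix has a bounded inverse, it follows that

$$|\widehat\theta_i-\theta_i|\le C\Big\{h^{\nu-1}+\sum_{q=2}^{D-1}h^{q-1}|\widehat L(S^q)-L(S^q)|\Big\}. \tag{A.7}$$

By Proposition 1, the first pass gives $|\widehat\theta-\theta|=O(h+h^{\nu-1})$.

Suppose Step 2 starts with a sufficiently small error $\delta=|\widehat\theta-\theta|$. The vector $(\widehat\theta_{i1})_{i\le n}$ then lies in the compact set of vectors in $[-3M,3M]^n$ having $D$ entries pairwise at least $1/(2M)$ apart. The assumptions give $D\le k$, and $n>D$ if $D$ is even. By Theorem 3 and compactness, the least singular value of the system (3.5) is bounded below.

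At the true $\theta$, the coefficients of $\pi_r$ are $O(h^{r-p})$. Omitting the terms with $r>D$ thus costs $O(h^{D+1-p})$. The Taylor remainders cost $O(h^{\nu-1})$, and replacing $\theta$ by $\widehat\theta$ costs $O(\delta)$. So the true $L$ satisfies (3.5) up to the sum of these three errors. If $e_p$ is the norm of $\widehat L-L$ on $\mathcal P_p$, then

$$e_p\le C\Big\{\delta+h^{\nu-1}+h^{D+1-p}+\sum_{p<r\le D}(h^{r-p}+\delta)e_r\Big\}.$$

Downward induction on $p$ gives

$$e_p\le C(\delta+h^{\nu-1}+h^{D+1-p}). \tag{A.8}$$

The matrix in the next Step 1 is therefore a small perturbation of the first matrix in Proposition 1(i). By (A.7) and (A.8), the new error in $\widehat\theta$ is $O(h\delta+h^{\nu-1})$. After $D-1$ passes, $\delta=O(h^{D-1}+h^{\nu-1})=O(h^{\nu-1})$.

In (3.6), column $q$ now has error $O(h^{\nu-1}+h^{D-q})$, so the matrix has a bounded inverse by Proposition 1. This column multiplies $\gamma_{1q}=O(h^{q-1})$. The right side has error $O(h^{\nu-1}+h^{D-1})$. By (3.3) and (A.4), the true $\gamma_{1q}$ satisfy (3.6) up to $O(h^{\nu-1})$. Since $f_i'(t)=\gamma_{11}+\theta_{i1}$, this proves (A.6) in case (ii).

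In case (i), the expected normal matrix is that of the quadratic form

$$Q(\pi,\pi_*)=\frac1{Jh}\sum_jE\big[e^{-X_{lj}^2}\{\pi(X_{ij})-\pi_*(X_{lj})\}^2\big].$$

Conditioning on $X_{lj}$ and using Proposition 1(ii) gives $Q(\pi,\pi_*)\ge c|\pi|^2$. Also

$$c|\pi_*|\le Q(0,\pi_*)^{1/2}\le Q(\pi,\pi_*)^{1/2}+C|\pi| .$$

Thus $Q$ is uniformly positive definite. The errors are conditionally centered, so the Taylor polynomials of $g_i$ and $g_l$ satisfy the expected normal equations up to $O(h^{\nu-1})$. This proves (A.6) in case (i).

The map $\Psi$ is composed of a bounded number of polynomial operations and inversions. At $ET$, all inputs and inverses are bounded. Hence $\Psi$ has bounded first and second derivatives on a ball of fixed radius about $ET$. By (A.6), the radius can be chosen so that truncation is inactive on this ball. Outside the ball, $|T-ET|\ge c$ and $|\widehat\varphi_i(t)-f_i'(t)|\le3M$. Therefore, for every outcome,

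$$\big|\widehat\varphi_i(t)-f_i'(t)-\nabla\Psi(ET)\cdot(T-ET)\big|\le C(h^{\nu-1}+|T-ET|^2),$$

$$|\widehat\varphi_i(t)-f_i'(t)|\le C(h^{\nu-1}+|T-ET|).$$

Put $\xi_j(t)=(Jh)^{-1}\nabla\Psi(ET)\cdot(T_j-ET_j)$. Then (4.3) and (4.4) follow from the bound on $T_j$ and (A.5). ∎

**Proof of Theorem 1.** By (4.3) and Minkowski's inequality, the independent centered variables $\int_0^t\xi_j$ have $L_2$ norms at most $C/J$. Their sum has variance at most $C/J$. Integrating the bound on $\Delta$ completes the proof of (4.1).

Let $G=\widehat F_i-F_i$. For $t\notin[0,1]$, (4.4) holds with the extra term $C\,\mathrm{dist}(t,[0,1])^{(\nu\wedge2)-1}$. By the inequalities of Minkowski and Hölder, and the exponential tails in Condition I,

$$\begin{aligned}\|G(x_{ij})-G(\mu_j)\|_2&\le\int_{\mathbb R}\|\widehat\varphi_i(t)-f_i'(t)\|_4\,P\{|x_{ij}-\mu_j|\ge|t-\mu_j|\}^{1/4}dt\\&\le C\{\tau^{\nu\wedge2}+(\tau/J)^{1/2}\}.\end{aligned}$$

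With (4.1), this gives $\|G(x_{ij})\|_2\le C(\rho+\tau^2)$. By (3.8),

$$\widehat y_{ij}-\widetilde y_{ij}=-G(x_{ij})+\frac1J\sum_{r=1}^JG(x_{ir})-\frac1J\sum_{r=1}^J\widetilde y_{ir}.$$

By (2.2) and $\sum_j\beta_j=0$, the last term has $L_2$ norm at most $C(\tau J^{-1/2}+\tau^{\alpha\wedge2})\le C(\rho+\tau^2)$. This proves (4.2). ∎

**Proof of Theorem 2.** Take $\mu_j=j/J$, which satisfies Condition II. We may ignore the constraint $\sum_j\beta_j=0$, because the mean effect can be moved into the curves.

We use the following two-point argument. Suppose $Q_0$ and $Q_1$ are data distributions in the class, or mixtures of them, at total variation distance at most $1/2$. Suppose their curves are $f_i$ and $f_i+g$ up to additive constants, where $\sup_s|g(s)-\lambda s|\le8\lambda\tau$. Then

$$R\ge c\lambda^2,\qquad \widetilde R\ge c\lambda^2. \tag{A.9}$$

Indeed, for small $\tau$ the two versions of $F_1$ are at least $\lambda/5$ apart in $L_2[0,1]$. For $\widetilde R$, measure distance by the empirical standard deviation over $j$, which ignores constants. With $Q_0$-probability at least $3/4$, the standard deviation of the $x_{1j}$ is at least $1/4$. On that event the two versions of $(\widetilde y_{1j})_{j\le J}$ are at least $\lambda/5$ apart. The measure $\min(Q_0,Q_1)$ gives the event mass at least $1/4$. On it, any estimate is at least $\lambda/10$ from one of the two targets. This proves (A.9).

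(i) Let $\eta_{ij}=0$, and let $\varepsilon_{ij}$ be $N(0,\tau^2)$ and independent of $s_{ij}$. Under $Q_0$, array $i$ has the linear curve of slope $i$ and $\beta_j=0$. Under $Q_1$, add $g$ to every curve and put $\beta_j=-\lambda\mu_j$.

First let $s_{ij}\sim N(\mu_j,\tau^2)$, $g(s)=\lambda s$ and $\lambda=(nJ)^{-1/2}$. The Kullback–Leibler divergence is $nJ\lambda^2/2=1/2$. Pinsker's inequality and (A.9) give the bound $c/J$.

Next let $\lambda=\tau^{\alpha-1}$ and $g(s)=\lambda\{s+8\tau\sin(s/\tau)\}$. Condition III holds for large $M$. By the intermediate value theorem, $g$ takes the value $\lambda\mu_j$ in each of the two intervals $\mu_j\pm[\tau,(1+2\pi)\tau]$. Let $s_{ij}$ have the law with mean $\mu_j$ supported on two such points. Its variance is at least $\tau^2$, and $|s_{ij}-\mu_j|\le8\tau$. Now $g(s_{ij})-\lambda\mu_j=0$, so $Q_0=Q_1$. Thus (A.9) gives the bound $c\tau^{2(\alpha-1)}$.

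(ii) Let $d_i=i-(k+1)/2$ for $i\le k$, so that these $k$ numbers sum to zero. Let $d_i=d_1$ for $i>k$. Put $N=2k-2$ and $f_i(s)=f(s)+d_is$, where $f$ is smooth, compactly supported and equal to $(1+s)^N$ on $[-1/2,3/2]$.

Fix a gene, write $\mu=\mu_j$, and in this part use the coordinates

$$s=\mu+\tau S,\qquad x=\mu+\tau X,\qquad y_i=f_i(\mu)+\tau(W+d_iS).$$

Put

$$\phi(S)=\frac{f(\mu+\tau S)-f(\mu)}\tau=\sum_{q=1}^Nc_q\tau^{q-1}S^q,\qquad c_q=\binom Nq(1+\mu)^{N-q},$$

for $|S|\le1$, with $c_q=0$ for $q>N$. Under $Q_0$, let $\beta_j=0$ and let $S$, $X-S$ and $W-\phi(S)$ be independent. The first is uniform on $[-1,1]$ and the other two on $[-A,A]$. For a large constant $A$, the density $p_0$ of $(S,X,W)$ equals $1/(8A^2)$ on $[-1,1]^3$.

Under $Q_1$ the density will be

$$p_1=p_0+\prod_{i=1}^k(\partial_S-d_i\partial_W)H, \tag{A.10}$$

where $H$ is supported in $[-1,1]^3$ and has bounded weak derivatives up to order $k$. The $i$th factor differentiates along the lines on which $(X,W+d_iS)$ is constant. So this pair has the same law under $p_0$ and $p_1$, for every array.

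Let $\chi$ be a smooth even density supported in $(-1,1)$, and take

$$H=H_0(S)\chi(X)\chi(W)-H_1(S)\chi'(X)\chi(W)-H_2(S)\chi(X)\chi'(W).$$

Since $d_1+\cdots+d_k=0$, the operator in (A.10) is $\partial_S^k$ plus terms containing $\partial_W^2$. The integrals of $p_1-p_0$ over $(X,W)$ against $1$, $X$ and $W$ are therefore $H_0^{(k)}$, $H_1^{(k)}$ and $H_2^{(k)}$. We seek a function $\psi$ and a number $b$ such that, on $[-1,1]$,

$$H_0^{(k)}=\psi,\qquad H_1^{(k)}=S\psi,\qquad H_2^{(k)}=\phi\psi+(b+\lambda S)(\tfrac12+\psi). \tag{A.11}$$

Under $p_1$, the variable $S$ will then have density $\frac12+\psi$, with

$$E[X\mid S]=S,\qquad E[W\mid S]=\phi(S)+b+\lambda S. \tag{A.12}$$

A bounded function on $[-1,1]$ that is orthogonal to $1,\ldots,S^{k-1}$ has a $k$-fold antiderivative supported in $[-1,1]$. So it suffices to make the right sides of (A.11) orthogonal to these powers. Let $\psi$ be the polynomial of degree at most $3k$ with moments

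$$\int_{-1}^1S^q\psi\,dS=\begin{cases}\tau^{1-q}r_q,&k<q<2k,\\0,&0\le q\le k\ \text{ or }\ 2k\le q\le3k,\end{cases}$$

where the $r_q$ are to be chosen. The first two right sides of (A.11) are then orthogonal as required. With $m_a=\frac12\int_{-1}^1S^adS$, the conditions on the third are

$$\sum_{q=k+1}^{2k-1}c_{q-a}r_q+\tau^a(bm_a+\lambda m_{a+1})=0,\qquad a=0,\ldots,k-1. \tag{A.13}$$

The equation for $a=0$ gives $b=-\sum_qc_qr_q$. For $1\le a<k$, the matrix $(c_{q-a})$ is obtained from $\big(\binom N{q-a}\big)$ by scaling rows and columns by powers of $1+\mu\in[1,2]$. By the dual Jacobi–Trudi identity (Stanley (1999, Corollary 7.16.2)), the determinant of the binomial matrix counts the rectangular semistandard tableaux with $k$ rows, $k-1$ columns and entries at most $N$. It is positive because $N\ge k$. For small $\tau$, (A.13) thus has a solution with $r_q=O(\lambda\tau)$ and $b=O(\lambda\tau)$, uniformly in $\mu$.

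It follows that $\sup_{[-1,1]}|\psi|\le C\lambda\tau^{3-2k}$. Choose $\lambda=c\tau^{2k-3}$ with $c$ small. The right sides of (A.11), and hence all derivatives appearing in (A.10), are then small enough that $p_1$ is a probability density. The mean and variance of $S$ are unchanged, since $k\ge2$.

By (A.12), $p_1$ defines a model in $\mathcal M_k$ with curves $f_i(s)+\lambda s$, effect $\beta_j=\tau b-\lambda\mu_j$, and errors

$$\eta=\tau(X-S),\qquad \varepsilon=\tau\{W-\phi(S)-b-\lambda S\}.$$

Carrying out this construction for every gene gives $Q_1=Q_0$, and (A.9) applies.

(iii) Let $s_{ij}\sim N(\mu_j,\tau^2)$ be independent of $(\eta_{ij},\varepsilon_{ij})\sim N(0,\tau^2\Sigma)$. Under $Q_0$ take $f_i(s)=d_is$, $\beta_j=0$ and $\Sigma=I$. Under $Q_1$ take

$$f_i(s)=(d_i+\tfrac12)s,\qquad \beta_j=-\mu_j/2,\qquad \Sigma=\begin{pmatrix}1&-1/2\\-1/2&3/4\end{pmatrix}.$$

For $k=1$ let all $d_i=0$. The means and covariances agree, so $Q_0=Q_1$.

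For $n=2$ let $d_1=1$ and $d_2=-1$. Under both models, $(x_{1j},x_{2j},y_{1j}-y_{2j})$ is normal with mean $(\mu_j,\mu_j,2\mu_j)$ and covariance

$$\tau^2\begin{pmatrix}2&0&1\\0&2&1\\1&1&4\end{pmatrix}.$$

In both models, add independent uniform variables on $[-A,A]$ to the $\beta_j$. A shift by $z$ changes this uniform law by at most $|z|/(2A)$ in total variation. Each mixture is therefore within $CJ/A$ of the law under which the $y_{2j}$ are independent uniforms, independent of these triples. For large $A$, the two mixtures are within $1/2$ of each other. In both cases (A.9) applies with $\lambda=1/2$. ∎

**Proof of Corollaries 1 and 2.** If $J\tau^2\ge1$, then $(J\tau)^{-2}\le J^{-1}$. Corollary 1 follows from Theorems 1 and 2 and the inclusion $\mathcal M_n\subseteq\mathcal M_k$. For $k=1$, the estimator $\widehat F_i=0$ gives the upper bound.

By (2.2), $\|\widetilde y_{ij}-\beta_j\|_2\le C\tau$. A uniformly consistent estimator of the effects would thus give $\widetilde R(\mathcal M_k)\to0$. Necessity in all parts of Corollary 2 now follows from Theorem 2. For sufficiency, apply (4.2) to $\mathcal M_2$ in part (i), to $\mathcal M_3$ in part (ii), and to $\mathcal E$ in part (iii). ∎

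**Proof of Corollary 3.** By (2.2) and (4.2), applied to $\mathcal M_3$,

$$(\widehat y_{ij}-\beta_j)/\tau=\{\varepsilon_{ij}-f_i'(\mu_j)\eta_{ij}\}/\tau+o_P(1)$$

uniformly. The leading terms are independent centered normal variables with variances in a compact subset of $(0,\infty)$. Any sequence of models and genes has a subsequence along which these variances converge. Along it, the $t$-statistic converges in law to that of $n$ independent centered normal variables. For such variables, whatever their variances, the two-sided $t$-test of nominal level $0.05$ has size at most $0.05$ (Bakirov and Székely (2006); see Ibragimov and Müller (2010, Theorem 1)). The limit law is continuous, and the assertion follows. ∎
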